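\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\wbf}{\mathbf{w}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tR}{\widetilde{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sep}{sep}
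\DeclareMathOperator{\vol}{vol}

\title{The Price of Ties in PAC-Bayes Derandomization:\\
Limits for Multi-Class Majority Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derandomization bounds turn a PAC-Bayesian guarantee on a stochastic predictor into a guarantee on a single classifier. For binary majority votes with unit-variance Gaussian weights, the partition bound of Leblanc and Germain can remove the classical factor 2 from this conversion. The multi-class case was left open. We derive the multi-class bound, and prove that neither it nor any other Derandomization bound can remove the factor 2 at a reasonable price. With $k\geq3$ classes and $n$ voters of nearly equal weight, a constant improvement costs a KL divergence of $4^{(1-2/k+o(1))n}$, whereas $O(n^2)$ suffices for two classes. If the posterior is unrestricted and the prior is Gaussian or uniform Dirichlet, the price is $\Theta(n^2)$, against $O(n\log n)$ for two classes. This second lower bound holds however the weights break the ties, and its leading constant is exact as the factor tends to 1. Both results give tight sample-size requirements on a Condorcet jury, a task that a VC bound certifies with $O(n)$ examples.
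\end{abstract}

\section{Introduction}

PAC-Bayesian theory \citep{mcallester,seeger} bounds the Gibbs risk, that is, the average risk of a hypothesis drawn from a posterior distribution. A second step is needed to certify one fixed classifier. For majority votes, the classical step doubles the bound \citep{langford}, and this loss does not shrink as the sample grows.

\citet{leblanc} showed that the doubling can be avoided. It comes from inputs on which the vote is nearly tied, since the stochastic vote then behaves like a fair coin. If the weights cannot be split into two groups of similar totals, there are no such inputs. Their \emph{partition bound} measures this by solving a partition problem, and its factor can be brought close to 1. For Gaussian posteriors it covers two classes only. The multi-class Gaussian case is the one entry of their Table~1 that their method does not fill, and they list it as future work.

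A third class changes the problem. With two classes, the weights $(3,2,\dots,2)$ never produce a tie, because their total is odd. With three classes, the odd voter can choose a class that is out of contention and leave the others to tie. No small set of voters can be trusted to break ties, so a large set must do it, and all the subset sums of that set must be distinct. Such weights have to be specified with exponential precision, which PAC-Bayes charges for through the KL divergence.

\paragraph{Contributions.}
We extend the Gaussian partition bound to $k\geq3$ classes (Proposition~\ref{prop:partition}) and determine how far any bound of this kind can go.
\begin{itemize}
\item With unit-variance Gaussian posteriors, beating the factor 2 costs a KL divergence exponential in the number of voters needed to gather a $1/k$ share of the weight (Theorem~\ref{thm:gaussian}). For nearly equal weights, our bound is attained within a factor $O(n)$ (Proposition~\ref{prop:attain}).
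\item With arbitrary posteriors and a smooth prior, the cost for nearly equal weights is $\Theta(n^2)$, and it tends to $\frac12(1-4/k^2)n^2$ bits as the factor tends to 1 (Theorem~\ref{thm:smooth} and Proposition~\ref{prop:attain}). The main tool is a sharp inequality on the cost of agreeing, even weakly, with any ordering of subset sums (Theorem~\ref{thm:order}).
\item On a Condorcet jury, Gaussian certificates stay above $2-\varepsilon$ times the optimal risk up to $4^{(1-2/k-\varepsilon)n}$ examples, and they reach $1+\varepsilon$ times that risk with $O(n^24^{(1-2/k)n})$ examples (Theorem~\ref{thm:jury} and Proposition~\ref{prop:jury}).
\end{itemize}

\section{Background and definitions}

\paragraph{Prediction problem.}
There are $k\geq2$ classes and $n\geq2$ base classifiers, or voters. A vote sees an input only through the voters' predictions, so we identify the input with its \emph{profile} $\zbf\in[k]^n$. A data distribution $\Dcal$ is a distribution over examples $(\zbf,y)\in[k]^n\times[k]$. A classifier is a map $h:[k]^n\to[k]\cup\{\bot\}$, and its risk is $R_\Dcal(h)=\Pbb_\Dcal(h(\zbf)\neq y)$. The least risk of any classifier is $R^*_\Dcal$.

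For $\wbf\in\Rbb^n$ and $G\subseteq[n]$, let $\wbf(G)=\sum_{i\in G}w_i$. The \emph{score} of class $j$ is $\wbf(\{i:z_i=j\})$. The majority vote $h_\wbf$ returns the class with the highest score, and returns $\bot$ (an error) if that class is not unique. We write $\Phi(u)$ for the probability that a standard Gaussian exceeds $u$, and we call vectors in $\{-1,0,1\}^n$ \emph{ternary}.

\subsection{PAC-Bayesian learning framework}

The prior $P$ and the posterior $Q$ are distributions over weight vectors. The Gibbs loss and the Gibbs risk are
$$
L_Q(\zbf,y)=Q\big(h_\wbf(\zbf)\neq y\big),\qquad R_\Dcal(Q)=\Ebb_{(\zbf,y)\sim\Dcal}\,L_Q(\zbf,y).
$$
Given a sample $S\sim\Dcal^m$ with $m\geq8$, let $R_S(Q)$ be the empirical Gibbs risk, and let
$$
\tR_S(Q)=\sup\left\{r\in[0,1]:\kl\big(R_S(Q),r\big)\leq\frac{\KL(Q\|P)+\ln(2\sqrt m/\delta)}{m}\right\},
$$
where $\kl$ is the KL divergence between Bernoulli distributions. With probability at least $1-\delta$, we have $R_\Dcal(Q)\leq\tR_S(Q)$ for all $Q$ (Theorem~\ref{thm:seeger} in Appendix~\ref{app:lit}).

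\section{Optimal Derandomization bounds}

We use the notion of \citet{leblanc}, and make explicit that the conversion does not depend on the unknown distribution.

\begin{definition}[Derandomization bound]
A Derandomization bound for a posterior $Q$ and a classifier $h$ is a nondecreasing function $f:[0,1]\to\Rbb$ such that $R_\Dcal(h)\leq f(R_\Dcal(Q))$ for every $\Dcal$. The resulting \emph{certificate} is $f(\tR_S(Q))$.
\end{definition}

The function $f$ may depend on $Q$ and $h$ in any way. The factor-2 bound and the partition bound are examples. All such bounds are governed by two numbers:
$$
b(Q)=\min_{(\zbf,y)}L_Q(\zbf,y),\qquad c(Q,h)=\min_{(\zbf,y):\,h(\zbf)\neq y}L_Q(\zbf,y).
$$

\begin{proposition}[Best possible conversion]\label{prop:best}
Let $b=b(Q)$ and $c=c(Q,h)$.
\begin{enumerate}
\item[(i)] If $c>b$, then $r\mapsto(r-b)/(c-b)$ and $r\mapsto r/c$ are Derandomization bounds.
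\item[(ii)] If a Derandomization bound has $f(r)<1$ at some $r\geq b$, then $c>b$ and $f(r)\geq(r-b)/(c-b)$.
\item[(iii)] Every $\Dcal$ satisfies $R_\Dcal(Q)-b\geq(1-2b)R^*_\Dcal$.
\end{enumerate}
\end{proposition}

All results are proved in full in Appendix~\ref{app:proofs}. Part (i) is the triple bound of \citet{leblanc} with the best deterministic constants. By (ii) and (iii), a posterior with $b<1/2$ can certify a risk below $2R^*_\Dcal$ only if $c>1/2$ (unless that certificate is vacuous). We therefore ask how much KL divergence it takes to raise $c$ above $1/2$.

\section{Lower bounds for the multi-class stochastic vote}

\begin{definition}[The multi-class partition problem]
The \emph{gap} $\gamma_k(\pbf)$ of $\pbf\in\Rbb^n$ is the least difference between the two highest scores, over all profiles $\zbf\in[k]^n$.
\end{definition}

For $k=2$ this is the value of the usual partition problem. The next result supplies the missing multi-class bound.

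\begin{proposition}[Partition bound--Multi-class Gaussian]\label{prop:partition}
For every $k\geq2$ and $\pbf\in\Rbb^n$,
$$
c\big(\Ncal(\pbf,\Ibf),h_\pbf\big)\geq1-\Phi\big(\gamma_k(\pbf)/\sqrt n\big).
$$
\end{proposition}

To use it, one needs a gap of order $\sqrt n$. We now show why this is expensive.

\subsection{Near ties are unavoidable}

For the rest of this section, let $k\geq3$, let $t$ be an integer with $1\leq t\leq n/k$, and let
$$
s=(k-2)t,\qquad \rho_t(Q)=(k-2)\max_{|G|\leq t}Q\Big(\wbf(G)\geq\tfrac1k\wbf([n])\Big).
$$
Thus $\rho_t(Q)$ is small when no $t$ voters are likely to hold a $1/k$ share of the weight. For $Q=\Ncal(\pbf,\Ibf)$, the variable $\wbf(G)-\wbf([n])/k$ has variance at most $n$, so for $u\geq0$,
\begin{equation}\label{eq:rho}
\max_{|G|\leq t}\pbf(G)\leq\tfrac1k\pbf([n])-u\sqrt n\quad\Longrightarrow\quad\rho_t(Q)\leq(k-2)\Phi(u).
\end{equation}
Some condition of this type is needed, since a vote dominated by one voter has no ties. Under it, $s$ voters can be sent to classes $3,\dots,k$ without making any of those classes a contender.

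\begin{lemma}[Reduction to two contenders]\label{lem:duel}
Let $\xbf$ be a ternary vector with at most $s$ zeros, and let $Q$ be any posterior.
\begin{enumerate}
\item[(i)] Every classifier $h$ satisfies $c(Q,h)-\rho_t(Q)\leq\max\{Q(\wbf\cdot\xbf\geq0),\,Q(\wbf\cdot\xbf\leq0)\}$.
\item[(ii)] If $\pbf\cdot\xbf\geq0$, then $c(Q,h_\pbf)-\rho_t(Q)\leq Q(\wbf\cdot\xbf\geq0)$.
\end{enumerate}
\end{lemma}

The freedom to set $s$ voters aside lets us balance the others almost perfectly. Given $\pbf$ and a nonempty $T\subseteq[n]$, let $\sep(T)$ be the least value of $|\pbf\cdot\xbf|$ over nonzero ternary vectors supported in $T$. Equivalently, it is the least distance between the weights of two distinct subsets of $T$. Let $r_s=\max_{|T|=s+1}\sep(T)$.

\begin{lemma}[Balancing all but $s$ voters]\label{lem:balance}
For every $\pbf\in\Rbb^n$, we have $r_s\leq2^{-s}\|\pbf\|_2$. Moreover, every $U\subseteq[n]$ supports a ternary vector $\vbf$ that has at most $s$ zeros in $U$ and satisfies $|\pbf\cdot\vbf|\leq r_s$.
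\end{lemma}

\begin{proof}[Proof sketch]
Any $s+1$ voters contain two disjoint groups of nearly equal weight. We remove such pairs of groups one at a time, always giving the heavier group to the side that is behind, so that the errors do not accumulate.
\end{proof}

\subsection{Gaussian assumption}

\begin{theorem}[Exponential price--Gaussian posteriors]\label{thm:gaussian}
Let $P=\Ncal(\mathbf0,\Ibf)$ and $Q=\Ncal(\pbf,\Ibf)$. Let $h$ be any classifier, and suppose that $\bar c=c(Q,h)-\rho_t(Q)\geq1/2$. Then
$$
\KL(Q\|P)\ \geq\ \pi\,(n-s)\,4^{s}\,\big(\bar c-\tfrac12\big)^2 .
$$
\end{theorem}

The classifier $h$ need not be $h_\pbf$, or a vote at all. The theorem is also restrictive at practical sizes. The MNIST experiment of \citet{leblanc} has $n=200$ trees, $k=10$ classes and $70\,000$ examples. Suppose that no three trees come close to holding a tenth of the weight, so that $\rho_3(Q)$ is negligible. Reaching $\bar c=0.51$, which lowers the factor from $2$ to about $1.96$, then requires $\KL(Q\|P)>10^{13}$.

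\subsection{Smooth prior assumption}

Shrinking the variance of the posterior buys precision at a logarithmic price per weight. One might hope to do better still with skewed or correlated weights that favour the intended winner of each tie only slightly. We now bound what any posterior can achieve.

\begin{definition}[Smooth prior]
A prior $P$ is \emph{$K$-smooth} if $P(\Gamma)\leq e^K\vol\big(\Gamma\cap[-\frac12,\frac12]^n\big)$ for every Borel set $\Gamma\subseteq\Rbb^n$ that is closed under multiplication by positive scalars (a \emph{cone}).
\end{definition}

For $P=\Ncal(\mathbf0,\Ibf)$, the mass of a cone is the fraction of the ball of radius $1/2$ that it contains, and this ball has volume at least $n^{-n/2}$. For the uniform Dirichlet prior, the ball is replaced by $\{\wbf\geq\mathbf0:\wbf([n])\leq1/2\}$, of volume $2^{-n}/n!$. Both priors are therefore $n\ln(2n)$-smooth.

The next result is our main tool. It is easiest to read with $\vbf=\mathbf0$ and $B=1$: a posterior that prefers the later of any two sets in a list of $2^d$ sets, with advantage $\alpha$, costs about $\alpha d^2/2$ bits. Nothing is assumed about the list.

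\begin{theorem}[The cost of an ordering]\label{thm:order}
Let $P$ be $K$-smooth. Let $\vbf$ be ternary, and let $\abf_1,\dots,\abf_N\in\{0,1\}^n$ be distinct vectors that vanish on the support of $\vbf$. Let $B\in[N]$ and $\alpha\in[0,1]$. Suppose that, whenever $j-i\geq B$,
$$
\tfrac12\,\Ebb_{\wbf\sim Q}\Big[\sgn\big(\wbf\cdot(\abf_j-\abf_i+\vbf)\big)+\sgn\big(\wbf\cdot(\abf_j-\abf_i-\vbf)\big)\Big]\geq\alpha .
$$
Then, for an absolute constant $C$,
$$
\KL(Q\|P)\ \geq\ \alpha\,\frac{\ln^2N-\ln^2B}{2\ln2}-K-Cn\ln n .
$$
\end{theorem}

\begin{proof}[Proof sketch]
We weight the comparison of positions $i$ and $j$ by roughly $\ln(j-i)/(j-i)$, and expand the sign function as an integral of sines. The weighted agreement of $\wbf$ with the list then becomes an average of sums $F(u\wbf)+F(2u\wbf)+F(4u\wbf)+\cdots$, for one periodic function $F$. The weighting is chosen so that averaging $e^{F}$ over the leading binary digits of its argument gives almost 1, whatever the other digits are. Each doubling discards exactly those digits, so the exponential moment of the whole sum is small under the prior. A change of measure concludes.
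\end{proof}

\begin{theorem}[Quadratic price--Arbitrary posteriors]\label{thm:smooth}
Let $P$ be $K$-smooth. Let $Q$ be any posterior and $\pbf$ any weight vector, and suppose that $\bar c=c(Q,h_\pbf)-\rho_t(Q)\geq1/2$. Then $\KL(Q\|P)\geq V\ln2-K-Cn\ln n$, where $V$ is any of the following:
\begin{enumerate}
\item[(a)] $(2\bar c-1)\,s^2/8$;
\item[(b)] $(4\bar c-3)\,(ns-s^2/2)$;
\item[(c)] $(2\bar c-1)\,\big(1-H_2(s/n)\big)^2n^2/2$, provided that $s\geq n/2$. Here $H_2$ is the binary entropy in bits.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We sort sets of voters by their weight under $\pbf$. Lemma~\ref{lem:duel} says that $Q$ favours this order, but only on comparisons that involve all but $s$ voters. In (a) and (b), we enlarge the other comparisons with a nearly balanced vector $\vbf$. In (c), we compare only sets that are far apart.
\end{proof}

\section{Attaining the bounds}\label{sec:attain}

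A single construction matches both theorems. Let $k\geq2$, $n\geq2k$ and
$$
d=\lfloor(1-2/k)n\rfloor+1,\qquad\tau=2+1/n,\qquad\eta=\tau^{-d-1}.
$$
Let $\Wcal^\circ$ be the box of weight vectors such that
$$
w_i-1\in\big[\eta\tau^i,(1+\tfrac1n)\eta\tau^i\big]\ \text{ for }i\leq d,\qquad w_i-1\in\big[0,\tfrac\eta n\big]\ \text{ for }i>d.
$$
These weights count votes, and use the first $d$ voters as a ranked list of tie-breakers.

\begin{proposition}[Matching posteriors]\label{prop:attain}
All $\wbf\in\Wcal^\circ$ define the same vote $h^\circ$, which always returns a class with the most votes. Let $t=\lfloor n/k\rfloor-1$.
\begin{enumerate}
\item[(i)] For every $u>0$, there is $\pbf$ with $h_\pbf=h^\circ$ and $\gamma_k(\pbf)\geq u\sqrt n$, such that $Q=\Ncal(\pbf,\Ibf)$ satisfies $\rho_t(Q)\leq(k-2)\Phi(u)$ and
$$
\KL\big(Q\|\Ncal(\mathbf0,\Ibf)\big)\leq250\,u^2n^2\,4^{(1-2/k)n}.
$$
\item[(ii)] Let $P$ be $\Ncal(\mathbf0,\Ibf)$ or the uniform Dirichlet prior. For every $c\in[1/2,1]$, there is $Q$ with $c(Q,h^\circ)\geq c$, $\rho_t(Q)=0$ and
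$$
\KL(Q\|P)\leq(2c-1)\Big(1-\frac4{k^2}\Big)\frac{n^2}{2}\ln2+O(n\ln n).
$$
For $c=1$, we have $h_\wbf=h^\circ$ almost surely under $Q$.
\end{enumerate}
\end{proposition}

For this $t$ and fixed $k\geq3$, we have $s=(1-2/k)n-O(1)$. Hence Theorem~\ref{thm:gaussian} is tight within a factor $O(n)$, and the partition bound of Proposition~\ref{prop:partition} attains it.

Likewise, $ns-s^2/2=\frac12(1-4/k^2)n^2-O(n)$. Among posteriors with $\rho_t(Q)=0$, the least price of the factor $1/c$ therefore lies between $4c-3$ and $2c-1$ times $\frac12(1-4/k^2)n^2$ bits, up to $O(n\ln n)$. With three classes, the factor 1 costs $\frac5{18}n^2+O(n\ln n)$ bits. By parts (a) and (c) of Theorem~\ref{thm:smooth}, the upper bound has the right order for every fixed $c>1/2$, and the right leading constant as $k\to\infty$. At $k=2$, both the exponential term and the quadratic term disappear.

\section{Related works}

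\subsection{Derandomization of majority votes}

The closest work is \citet{leblanc}. The decomposition behind Proposition~\ref{prop:best}(i) and the binary case of Proposition~\ref{prop:partition} are theirs. \citet{bastianfair} add upper bounds on the conditional Gibbs risks and apply the framework to fairness. We know of no earlier lower bound on the price of the multi-class conversion.

\citet{leblanc} do obtain multi-class bounds for Categorical and Dirichlet posteriors. Like \citet{zantedeschi}, they use a surrogate loss there, which counts an error unless the correct class has more than half of the weight. This makes the problem binary, so our results do not contradict theirs. The surrogate is uninformative when the correct class usually wins without an absolute majority, as in Section~\ref{sec:jury}.

Other methods use more than the Gibbs risk, and our lower bounds do not apply to them. They include the C-bound \citep{lacasse}, second-order bounds \citep{masegosa}, margin bounds \citep{biggs}, and disintegrated bounds for a randomly drawn vote \citep{bastiandis}.

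\subsection{Other lower bounds, and the origin of our tools}

\citet{livni} show that PAC-Bayes bounds cannot explain the learnability of thresholds, and \citet{feldman} relate the cost of representing a class by a fixed prior to one-way communication. Such results allow any prior and find a target that is hard for it. We fix a standard prior and show that \emph{every} vote with well-spread weights is hard.

The variance argument in Lemma~\ref{lem:balance} is that of Erd\H{o}s and Moser for distinct subset sums \citep{erdos}. Splitting a set according to its signed relations is a standard use of dissociated sets \citep{taovu}. Weighted plurality rules, including tie-free ones, are studied in social choice \citep{kurz,brink}.

Testing an order against the Hilbert kernel $1/(j-i)$ goes back to \citet{kwapien}. \citet{srinivasan} use it to determine the discrepancy of the greater-than function, and \citet{esfandiari} use it to bound that function's correlation with complex exponentials. Our proof of Theorem~\ref{thm:order} starts from this idea. Those works bound a correlation. A KL bound needs an exponential moment across all scales, which is the purpose of our logarithmic weighting and of the digit-by-digit argument.

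\subsection{Contributions in context}

Table~\ref{tab:summary} summarizes the consequences for the task of the next section. Its last row is classical. On $m\geq n$ examples, the losses of $h_\wbf$ are determined by the signs of $(k-1)m$ linear forms in $\wbf$, so they form at most $(O(km/n))^n$ patterns.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & $k=2$ & $k\geq3$\\
\midrule
Derandomization, unit-variance Gaussians & $O(n^2)$ & between $4^{(1-2/k-\varepsilon)n}$ and $O(n^24^{(1-2/k)n})$\\
Derandomization, any posterior, Dirichlet prior & $O(n\ln n)$ & $\Theta(n^2)$\\
VC bound & $O(n)$ & $O(n)$\\
\bottomrule
\end{tabular}
\caption{Number of examples needed to certify a vote at $1+\varepsilon$ times the optimal risk on the Condorcet jury, for fixed $k$, $\varepsilon$, $\delta$ and a fixed, large enough $\lambda$.}
\label{tab:summary}
\end{table}

\section{An example: the Condorcet jury}\label{sec:jury}

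A learner could escape Theorems~\ref{thm:gaussian} and~\ref{thm:smooth} by concentrating the weight on a few voters. We now give a task on which this costs too much accuracy.

\begin{definition}[Condorcet jury]
For $\lambda>0$ and $n>\lambda^2$, the distribution $\Jcal$ draws $y$ uniformly from $[k]$. Each voter is independently \emph{informed} with probability $\lambda/\sqrt n$. Informed voters vote $y$, and the others vote independently and uniformly at random.
\end{definition}

Every profile has positive probability, so nothing is gained by knowing which profiles can occur. The likelihood of a class increases with its number of votes, so $h^\circ$ is optimal. Write $R^*=R^*_\Jcal$ and $\Lambda=\lambda\sqrt{k/2}$. As $n\to\infty$, the central limit theorem gives
\begin{equation}\label{eq:bayes}
\Phi(\Lambda)-o(1)\leq R^*\leq(k-1)\Phi(\Lambda)+o(1).
\end{equation}

\begin{theorem}[The factor 2 persists]\label{thm:jury}
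Fix $k\geq3$ and $\varepsilon\in(0,1/3)$. For every large enough $\lambda$, and then every large enough $n$, each of the following holds with probability at least $1-\delta$ over $S\sim\Jcal^m$.
\begin{enumerate}
\item[(i)] Let $P=\Ncal(\mathbf0,\Ibf)$ and $m\leq4^{(1-2/k-\varepsilon)n}$. For every $Q=\Ncal(\pbf,\Ibf)$, every classifier and every Derandomization bound,
$$
f\big(\tR_S(Q)\big)\geq(2-\varepsilon)R^*.
$$
\item[(ii)] Let $P$ be uniform Dirichlet and $m\leq\varepsilon n^2/1500$. The same inequality holds for every posterior, every vote $h_\pbf$ and every Derandomization bound.
\item[(iii)] Statement (ii) also holds for $P=\Ncal(\mathbf0,\Ibf)$, among posteriors with $\tR_S(Q)\leq3R^*$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A better certificate forces a Gibbs risk of at most $3R^*$. Only weights that are close to uniform are that accurate, so $\rho_t(Q)$ is small for $t$ close to $n/k$. The certificate also forces $c>1/2+\varepsilon/8$ and $\KL(Q\|P)\leq m$, which contradicts Theorem~\ref{thm:gaussian} or~\ref{thm:smooth}.
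\end{proof}

\begin{proposition}[The factor 2 disappears]\label{prop:jury}
Fix $k\geq2$, $\lambda>0$, $\varepsilon>0$ and $\delta\in(0,1)$. There is $C'$ such that, for large $n$ and with probability at least $1-\delta$, the vote $h^\circ$ has a certificate of at most $(1+\varepsilon)R^*$ in each of the following cases:
\begin{enumerate}
\item[(i)] $m\geq C'n^24^{(1-2/k)n}$, with $P=\Ncal(\mathbf0,\Ibf)$ and a unit-variance Gaussian posterior;
\item[(ii)] $m\geq C'\big((1-4/k^2)n^2+n\ln n\big)$, with either prior and an unrestricted posterior.
\end{enumerate}
\end{proposition}

\subsection{Discussion}

The jury is easy to learn, and the best vote has a near tie with probability tending to zero. The difficulty lies in the conversion, which must remain valid for a distribution concentrated on the closest tie. The surrogate loss does not help either. For $k\geq3$ and large $n$, the voters are independently correct with probability below $1/2$. Comparing with probability exactly $1/2$, where right and wrong votes are exchangeable, shows that all nonnegative weights have surrogate risk at least $1/2$.

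The assumptions on the prior are essential. A prior with an atom in $\Wcal^\circ$ makes $h^\circ$ cheap to certify. Our results thus point to two remedies: build the tie-breaking rule into the prior, or let the conversion use the sample to learn that ties are rare.

\section{Conclusion}

The Gaussian partition bound extends to any number of classes, but from three classes on it can improve on the factor 2 only by concentrating the weight on few voters or by paying an exponential KL divergence. No other Derandomization bound avoids this choice. For nearly equal weights, unrestricted posteriors lower the price to $\Theta(n^2)$, and no further under a smooth prior.

\paragraph{Future work.}
Two questions about unrestricted posteriors remain open. For fixed $k$ and $1/2<c<1$, we determined the price only up to a constant factor, and we conjecture that Proposition~\ref{prop:attain}(ii) gives the exact leading term. Also, Theorem~\ref{thm:smooth} concerns weighted votes $h_\pbf$, as in the framework of \citet{leblanc}. We do not know whether a classifier that breaks ties intransitively can be cheaper.

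\appendix

\section{Results from the literature}\label{app:lit}

\begin{theorem}[\citealp{seeger,maurer}]\label{thm:seeger}
Fix $\Dcal$, $P$, $m\geq8$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\Dcal^m$, every $Q$ satisfies
$$
\kl\big(R_S(Q),R_\Dcal(Q)\big)\leq\frac{\KL(Q\|P)+\ln(2\sqrt m/\delta)}{m}.
$$
\end{theorem}

We also use the following standard facts.
\begin{itemize}
\item \emph{Change of measure.} For bounded $\psi$, $\Ebb_Q\psi\leq\KL(Q\|P)+\ln\Ebb_Pe^\psi$.
\item \emph{Pinsker.} $\kl(q,r)\geq2(q-r)^2$.
\item \emph{Paley--Zygmund.} $\Pbb(X^2\geq\frac12\Ebb X^2)\geq(\Ebb X^2)^2/(4\Ebb X^4)$.
\item \emph{Berry--Esseen.} Consider a sum of independent variables, each within $\beta$ of its mean, with total variance $v$. Its distribution function is within $O(\beta/\sqrt v)$ of that of the Gaussian with the same mean and variance.
\item \emph{Gilbert--Varshamov.} For $1\leq l\leq n/2$, there are at least $2^{(1-H_2(l/n))n}$ vectors in $\{0,1\}^n$ at pairwise Hamming distance at least $l$.
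\end{itemize}

\section{Mathematical proofs}\label{app:proofs}

\subsection{Conversions and Gaussian posteriors}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
(i) The Gibbs loss is at least $c$ where $h$ errs and at least $b\geq0$ elsewhere. Hence $R_\Dcal(Q)\geq cR_\Dcal(h)+b(1-R_\Dcal(h))$, which gives both bounds.

(ii) Put mass $\theta$ on an example attaining $c$ and mass $1-\theta$ on an example attaining $b$. The Gibbs risk is $b+\theta(c-b)$ and the risk of $h$ is at least $\theta$. Thus $f(b+\theta(c-b))\geq\theta$ for all $\theta\in[0,1]$. In particular $f(c)\geq1$, so $f(r)<1$ forces $b\leq r<c$. Take $\theta=(r-b)/(c-b)$.

(iii) Fix $\zbf$. Let $\theta_1\geq\theta_2$ be the two largest conditional label probabilities, and let $q\leq1-b$ be the probability under $Q$ of predicting a label of probability $\theta_1$, chosen in advance. The conditional accuracy of $Q$ is at most
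$$
q\theta_1+(1-q)\theta_2\leq(1-b)\theta_1+b\theta_2\leq(1-b)\theta_1+b(1-\theta_1).
$$
Since $\Ebb\theta_1=1-R^*_\Dcal$, averaging gives $1-R_\Dcal(Q)\leq(1-b)(1-R^*_\Dcal)+bR^*_\Dcal$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
If $h_\pbf(\zbf)\neq y$, some class $j\neq y$ has the highest score under $\pbf$. Under $\Ncal(\pbf,\Ibf)$, the score of $y$ minus that of $j$ is Gaussian, with mean at most $-\gamma_k(\pbf)$ and variance at most $n$ (possibly zero). It must be positive for $y$ to win, and this has probability at most $\Phi(\gamma_k(\pbf)/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
Let $z_i=1$ if $x_i=1$, and $z_i=2$ if $x_i=-1$. Distribute the remaining voters among classes $3,\dots,k$, with at most $t$ in each. Outside an event of probability at most $\rho_t(Q)$, each of these $k-2$ classes scores strictly below the average $\wbf([n])/k$. Then class 1 wins if $\wbf\cdot\xbf>0$, and class 2 wins if $\wbf\cdot\xbf<0$. Therefore
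$$
L_Q(\zbf,1)\leq\rho_t(Q)+Q(\wbf\cdot\xbf\leq0),\qquad L_Q(\zbf,2)\leq\rho_t(Q)+Q(\wbf\cdot\xbf\geq0).
$$
Every classifier errs on $(\zbf,1)$ or on $(\zbf,2)$, which gives (i). If $\pbf\cdot\xbf\geq0$, then $h_\pbf$ errs on $(\zbf,2)$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $T$ attain $r_s$. The weight of a uniformly random subset of $T$ has variance at most $\|\pbf\|_2^2/4$. It takes $2^{s+1}$ equally likely values spaced at least $r_s$ apart, so its variance is at least $r_s^2(4^{s+1}-1)/12\geq r_s^24^s/4$. This gives the first claim.

For the second, start from $\vbf=\mathbf0$. While $\vbf$ has more than $s$ zeros in $U$, choose $s+1$ of them. They support a nonzero ternary $\xbf$ with $|\pbf\cdot\xbf|\leq r_s$. Choose the sign of $\xbf$ so that $(\pbf\cdot\xbf)(\pbf\cdot\vbf)\leq0$, and replace $\vbf$ by $\vbf+\xbf$. Each step enlarges the support and preserves $|\pbf\cdot\vbf|\leq r_s$.
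\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Lemma~\ref{lem:balance} with $U=[n]$ gives a ternary $\vbf$ with at most $s$ zeros and $|\pbf\cdot\vbf|\leq2^{-s}\|\pbf\|_2$. Under $Q$, the variable $\wbf\cdot\vbf$ is Gaussian with mean $\pbf\cdot\vbf$ and variance at least $n-s$. By Lemma~\ref{lem:duel}(i),
$$
\bar c\leq\frac12+\frac{2^{-s}\|\pbf\|_2}{\sqrt{2\pi(n-s)}}.
$$
The result follows from $\KL(Q\|P)=\|\pbf\|_2^2/2$.
\end{proof}

\subsection{Arbitrary posteriors}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
All implied constants are absolute, and $K\geq0$ because $\Rbb^n$ is a cone. If $N\leq n^3$, the claim is trivial for $C$ large. Otherwise we may replace $B$ by $\max(B,n^3)$, which changes the bound by $O(\ln^2n)$. So assume $n^3\leq B\leq N\leq2^n$.

\medskip\noindent\emph{Step 1: a weighted agreement score.}
Let $\mu$ be the measure on $[1/N,1/B]$ with density $1/\beta$ and an additional atom of mass $\ln(B/n^3)$ at $1/B$. Its total mass is $\ln(N/n^3)\leq n$. Define
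$$
\omega_{ij}=\frac1N\int\frac{1-\cos(2\pi(j-i)\beta)}{j-i}\,d\mu(\beta)\geq0\quad(i<j),\qquad
\Psi(\wbf)=\sum_{i<j}\frac{\omega_{ij}}2\sum_\pm\sgn\big(\wbf\cdot(\abf_j-\abf_i\pm\vbf)\big).
$$
There are $N-l$ pairs with $j-i=l$, so
\begin{equation}\label{eq:mass}
\sum_{i<j}\omega_{ij}\leq2n(1+\ln N)\leq4n^2 .
\end{equation}
Since $1-\cos x\leq x^2/2$ and $\beta\leq1/B$, the pairs with $j-i<B$ have total weight at most $\pi^2n$.

For the other pairs, fix $\beta$ and let $l_0=\lceil1/\beta\rceil$, so that $B\leq l_0\leq\min(N,2/\beta)$. Sums of $\cos(2\pi l\beta)$ over consecutive $l$ are bounded in absolute value by $1/\sin(\pi\beta)\leq1/(2\beta)$. Abel summation then gives $\big|\sum_{l=l_0}^N\cos(2\pi l\beta)/l\big|\leq1/2$, and so
$$
\sum_{l=l_0}^{N}\Big(1-\frac lN\Big)\frac{1-\cos(2\pi l\beta)}{l}\geq\ln\frac N{l_0}-\frac12-2\geq\ln(N\beta)-4 .
$$
Moreover,
$$
\int\ln(N\beta)\,d\mu(\beta)=\ln\frac B{n^3}\ln\frac NB+\frac12\ln^2\frac NB\geq\frac{\ln^2N-\ln^2B}2-3n\ln n .
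$$
By the hypothesis on $Q$,
\begin{equation}\label{eq:Q}
\Ebb_Q\Psi\geq\frac\alpha2\big(\ln^2N-\ln^2B\big)-O(n\ln n).
\end{equation}

\medskip\noindent\emph{Step 2: one scale.}
Define the $\mathbb Z^n$-periodic function
$$
F(\theta)=\frac2\pi\sum_{i<j}\frac{\omega_{ij}}2\sum_\pm\sin\big(2\pi\theta\cdot(\abf_j-\abf_i\pm\vbf)\big).
$$
Since $\int_0^\infty\sin(au)\,du/u=\frac\pi2\sgn a$, we have
\begin{equation}\label{eq:dirichlet}
\Psi(\wbf)=\int_0^\infty F(u\wbf)\,\frac{du}u .
\end{equation}
For $\phi\in[-\frac12,\frac12]$, let
$$
g(\phi)=\sgn(\phi)\,\mu\big(\{\beta:\beta\geq|\phi|\}\big),\qquad
\nu_\theta(\phi)=\frac1N\Big|\sum_{j=1}^Ne^{2\pi\mathrm i(\theta\cdot\abf_j-j\phi)}\Big|^2 .
$$
For each $\theta$, the function $\nu_\theta$ is a probability density on $[-\frac12,\frac12]$. The function $g$ is odd, and for integers $l\geq1$,
$$
\int g(\phi)\sin(2\pi l\phi)\,d\phi=\int\frac{1-\cos(2\pi l\beta)}{\pi l}\,d\mu(\beta).
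$$
Expanding the square in $\nu_\theta$ therefore gives $\int g\nu_\theta=\frac2\pi\sum_{i<j}\omega_{ij}\sin(2\pi\theta\cdot(\abf_j-\abf_i))$, that is,
$$
F(\theta)=\cos(2\pi\theta\cdot\vbf)\int g(\phi)\,\nu_\theta(\phi)\,d\phi .
$$
In particular $|F|\leq n$, and Jensen's inequality gives $e^{F(\theta)}\leq\int e^{|g|}\nu_\theta$.

Let $\sigma$ be uniform on $\{0,\frac12\}^n$. The vectors $\abf_j$ are distinct modulo 2, so all cross terms of $\nu_{\theta+\sigma}$ average to zero. Hence $\Ebb_\sigma\nu_{\theta+\sigma}(\phi)=1$ for all $\theta$ and $\phi$. Also, $e^{|g(\phi)|}$ equals $\min(N,1/|\phi|)/n^3$ for $0<|\phi|\leq1/B$, and equals 1 elsewhere. Thus, for every $\theta$,
\begin{equation}\label{eq:one}
\Ebb_\sigma e^{F(\theta+\sigma)}\leq\int e^{|g|}\leq1+\frac{2(1+\ln N)}{n^3}\leq1+\frac4{n^2}.
\end{equation}

\medskip\noindent\emph{Step 3: many scales.}
Let $Z_M=\int_{[0,1]^n}\exp\big(\sum_{q=0}^{M-1}F(2^q\theta)\big)d\theta$. Replacing $\theta$ by $\theta+\sigma$ preserves the integral and changes only the term $q=0$. Average over $\sigma$, apply \eqref{eq:one}, and use that $\theta\mapsto2\theta$ preserves the uniform measure on the torus. This gives $Z_M\leq(1+4/n^2)Z_{M-1}$. From now on $M=12n^2$, so $Z_M\leq e^{48}$.

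Let $\wbf$ be uniform on $[-\frac12,\frac12]^n$, and let $\Psi_0(\wbf)$ be the part of the integral \eqref{eq:dirichlet} over $[1,2^M]$. Then
$$
\frac{\Psi_0(\wbf)}{\ln2}=\int_1^2\sum_{q=0}^{M-1}F(2^qu\wbf)\,\frac{du}{u\ln2},
$$
which is an average over $u$. For $u\in[1,2]$, the vector $u\wbf$ has density at most 1 and lies in $[-1,1]^n$, a union of $2^n$ periods. By Jensen's inequality,
\begin{equation}\label{eq:mid}
\Ebb\,e^{\Psi_0(\wbf)/\ln2}\leq2^nZ_M\leq2^ne^{48}.
\end{equation}

\medskip\noindent\emph{Step 4: the remaining scales.}
The vectors $\abf_j-\abf_i\pm\vbf$ are ternary and nonzero. By \eqref{eq:mass} and $\|\wbf\|_1\leq n/2$, we have $|F(u\wbf)|\leq\min(n,8n^3u)$. The range $u\leq1$ thus contributes at most $8n+2n\ln n$ to \eqref{eq:dirichlet}.

Let $E$ be the event that $|\wbf\cdot\xbf|\geq n^22^{-M}$ for all nonzero ternary $\xbf$. We have $\big|\int_{u_0}^\infty\sin(au)\,du/u\big|\leq2/(|a|u_0)$. So on $E$, by \eqref{eq:mass}, the range $u\geq2^M$ contributes at most $8/\pi^2$. Hence $\Psi\leq\Psi_0+O(n\ln n)$ on $E$.

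The complement of $E$ has probability at most $3^n\cdot2n^22^{-M}$, and \eqref{eq:mass} gives $e^{\Psi/\ln2}\leq2^{9n^2}$ everywhere. The complement therefore contributes at most 1 to $\Ebb\,e^{\Psi/\ln2}$. With \eqref{eq:mid}, we obtain $\ln\Ebb\,e^{\Psi/\ln2}\leq O(n\ln n)$ for uniform $\wbf$.

Finally, $\Psi$ takes finitely many values, and each of its level sets is a cone. Smoothness gives $\ln\Ebb_Pe^{\Psi/\ln2}\leq K+O(n\ln n)$. The change of measure inequality with $\psi=\Psi/\ln2$, together with \eqref{eq:Q}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may assume that $\KL(Q\|P)$ is finite. A hyperplane through the origin is a cone of volume zero, so it is null for $P$, and hence for $Q$. Lemma~\ref{lem:duel}(ii) then gives
\begin{equation}\label{eq:favour}
Q(\wbf\cdot\xbf>0)\geq\bar c\quad\text{for all ternary $\xbf$ with at most $s$ zeros and $\pbf\cdot\xbf\geq0$.}
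\end{equation}
In each case below, the vectors $\abf_j$ are listed by nondecreasing value of $\pbf\cdot\abf_j$.

(a) Let $l=\lceil s/2\rceil$. Start from $\vbf=\mathbf0$, and let $U$ denote the current set of zeros of $\vbf$. While $|U|>s$, choose $\xbf$ minimizing $|\pbf\cdot\xbf|$ among the nonzero ternary vectors supported on at most $l$ elements of $U$. Choose its sign so that $(\pbf\cdot\xbf)(\pbf\cdot\vbf)\leq0$, and add it to $\vbf$. The successive minima are nondecreasing, because $U$ shrinks. Let $r$ be the last one. At the end, $|\pbf\cdot\vbf|\leq r$ and $s\geq|U|\geq s+1-l\geq l$.

Choose $T\subseteq U$ with $|T|=l$, and list the $2^l$ binary vectors supported in $T$. For $i<j$, the vector $\abf_j-\abf_i$ was a candidate at the last step, so $\pbf\cdot(\abf_j-\abf_i)\geq r$. Thus \eqref{eq:favour} applies to both vectors $\abf_j-\abf_i\pm\vbf$. Apply Theorem~\ref{thm:order} with $N=2^l$, $B=1$ and $\alpha=2\bar c-1$.

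(b) We may assume $\bar c\geq3/4$. List all of $\{0,1\}^n$, and let $T$ attain $r_s$. Suppose that $j-i\geq2^{n-s}$. Two of the vectors $\abf_i,\dots,\abf_j$ agree outside $T$, so their weights differ by at least $r_s$. Hence $\xbf=\abf_j-\abf_i$ satisfies $\pbf\cdot\xbf\geq r_s$.

Apply Lemma~\ref{lem:balance} to the set of zeros of $\xbf$, obtaining $\vbf'$. Then \eqref{eq:favour} applies to both vectors $\xbf\pm\vbf'$. With probability at least $2\bar c-1$, both have positive inner product with $\wbf$, and then so does $\xbf$. Therefore $\Ebb_Q\sgn(\wbf\cdot\xbf)\geq4\bar c-3$. Apply Theorem~\ref{thm:order} with $\vbf=\mathbf0$, $N=2^n$, $B=2^{n-s}$ and $\alpha=4\bar c-3$.

(c) List a Gilbert--Varshamov code of minimum distance $n-s$. For $i<j$, the vector $\abf_j-\abf_i$ has at most $s$ zeros, so \eqref{eq:favour} applies to it. Apply Theorem~\ref{thm:order} with $\vbf=\mathbf0$, $B=1$ and $\alpha=2\bar c-1$.
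\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Let $\wbf\in\Wcal^\circ$ and $e_i=w_i-1$. Since $\tau-1=1+1/n$, for $1\leq i\leq d+1$ we have
\begin{equation}\label{eq:lex}
\sum_{j<i}e_j+\sum_{j>d}e_j\leq\eta(\tau^i-\tau)+\eta\leq\eta\tau^i-\eta .
\end{equation}
The case $i=d+1$ gives $\sum_je_j\leq1-\eta$. So a class with more votes than another leads it by at least $\eta$.

Suppose that several classes have the most votes. Together they hold at least $2n/k$ voters and leave out fewer than $d$, so they contain a voter from $[d]$. Let $i$ be the largest such voter. By \eqref{eq:lex}, the class of $i$ leads each of the other most-voted classes by at least $\eta$. Hence the winner does not depend on $\wbf\in\Wcal^\circ$, and $\gamma_k(\wbf)\geq\eta$. Also, for $|G|\leq t$,
\begin{equation}\label{eq:share}
\wbf(G)\leq t+1-\eta\leq\wbf([n])/k-\eta .
\end{equation}

(i) Take $\pbf=u\sqrt n\,\wbf/\eta$ for any $\wbf\in\Wcal^\circ$. The bound on the gap is immediate, and the bound on $\rho_t$ follows from \eqref{eq:rho} and \eqref{eq:share}. We have $\|\wbf\|_2^2\leq4n$ and $1/\eta\leq e\,2^{d+1}\leq11\cdot2^{(1-2/k)n}$, which gives the bound on $\KL=\|\pbf\|_2^2/2$.

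(ii) Let $Q_1$ be uniform on $\Wcal^\circ$, let $Q_0$ be uniform on $[1,1+1/n]^n$, and let $Q=(2c-1)Q_1+(2-2c)Q_0$. Consider a label $y\neq h^\circ(\zbf)$. It never wins under $Q_1$. Under $Q_0$, it never wins if it has fewer votes than $h^\circ(\zbf)$, and by symmetry it wins with probability at most $1/2$ if it has as many. Thus $L_Q(\zbf,y)\geq1-(2-2c)/2=c$. Under both components, $|G|\leq t$ implies $\wbf(G)<t+1\leq\wbf([n])/k$, so $\rho_t(Q)=0$.

Both boxes lie in $[1,2]^n$, where the Gaussian density is $e^{-O(n)}$. Hence $\KL(Q_0\|P)=O(n\ln n)$ and $\KL(Q_1\|P)\leq-\ln\vol\Wcal^\circ+O(n)$, where
$$
-\ln\vol\Wcal^\circ=n\ln n+\Big(n(d+1)-\frac{d(d+1)}2\Big)\ln\tau=\Big(1-\frac4{k^2}\Big)\frac{n^2}2\ln2+O(n\ln n).
$$
Convexity of the KL divergence concludes the Gaussian case.

The same estimates hold when $P$ is the law of $n$ independent standard exponentials. The map $\wbf\mapsto\wbf/\wbf([n])$ sends that law to the uniform Dirichlet prior. It changes neither the votes nor $\rho_t$, and it does not increase the KL divergence.
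\end{proof}

\subsection{The Condorcet jury}

In this subsection, $o(1)$ refers to $n\to\infty$ with $k$ and $\lambda$ fixed, and is uniform over weight vectors. We need two lemmas.

\begin{lemma}[Accurate votes are well spread]\label{lem:spread}
Fix $k\geq3$, $\zeta\in(0,\frac1{2k})$ and $A\geq1$. For every large enough $\lambda$, and then every large enough $n$, each $\wbf$ with $R_\Jcal(h_\wbf)\leq AR^*$ satisfies $\wbf(G)<\wbf([n])/k$ whenever $|G|\leq(1/k-2\zeta)n$.
\end{lemma}

\begin{proof}
Take $\lambda$ so large that
\begin{equation}\label{eq:lambda}
Ak\,\Phi(\Lambda)<\min\Big\{\frac1{24k^2},\ \frac12\Phi\big((1-\zeta^2/8)\Lambda\big)\Big\}.
\end{equation}
By \eqref{eq:bayes}, $R_\Jcal(h_\wbf)\leq Ak\Phi(\Lambda)$ for large $n$. In particular $\wbf\neq\mathbf0$, and we normalize $\|\wbf\|_2=1$. By symmetry we may condition on $y=1$. Let $\xi_i=\mathbf1\{z_i=1\}-\mathbf1\{z_i=2\}$. These variables are independent, with mean $\lambda/\sqrt n$ and variance $2/k+o(1)$, and $h_\wbf$ errs whenever $\wbf\cdot\xi\leq0$.

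Write $\wbf=\wbf'+\wbf''$, where $\wbf'$ keeps the coordinates larger than $n^{-1/5}$ in absolute value. There are at most $n^{2/5}$ of them, so with probability $1-o(1)$ none of these voters is informed. We condition on this event. Then $X=\wbf'\cdot\xi$ is symmetric and independent of $Y=\wbf''\cdot\xi$. Let $\varsigma=\|\wbf''\|_2$.

Suppose that $\varsigma<n^{-1/10}$. Then $\Ebb Y^2\leq(1+\lambda^2)\varsigma^2=o(1)$, while $\Ebb X^2\geq1/k$ and $\Ebb X^4\leq3$. By Paley--Zygmund and symmetry, $\Pbb(X\leq-(2k)^{-1/2})\geq1/(24k^2)$. The risk is then at least $1/(24k^2)-o(1)$, which contradicts \eqref{eq:lambda}.

So $\varsigma\geq n^{-1/10}$. Let $\vartheta=\wbf''([n])/(\varsigma\sqrt n)\in[-1,1]$. By Berry--Esseen, $\Pbb(Y\leq0)=\Phi(\vartheta\Lambda)+o(1)$. Since $\Pbb(X\leq0)\geq1/2$, the risk is at least $\frac12\Phi(\vartheta\Lambda)-o(1)$, and \eqref{eq:lambda} forces $\vartheta\geq1-\zeta^2/8$. With $a=\varsigma/\sqrt n$, this gives
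$$
\sum_i(w''_i-a)^2=2\varsigma^2(1-\vartheta)\leq\frac{\varsigma^2\zeta^2}4,\qquad\text{hence}\qquad\sum_i|w''_i-a|\leq\frac{\zeta an}2 .
$$
Moreover $\|\wbf'\|_1\leq n^{1/5}$ and $an\geq n^{2/5}$, so $\sum_i|w_i-a|\leq\zeta an$ for large $n$. Therefore
$$
\wbf(G)-\wbf([n])/k\leq a\big(|G|-n/k+\zeta n\big)<0 .\qedhere
$$
\end{proof}

The second lemma shows that a Gaussian posterior cannot obtain a good certificate by subtracting a large $b(Q)$ from a large Gibbs risk.

\begin{lemma}[Diffuse Gaussians do not help]\label{lem:diffuse}
Fix $k\geq3$ and $\lambda>0$. For large $n$, every $Q=\Ncal(\pbf,\Ibf)$ satisfies $b(Q)\leq2\Phi(n^{1/4})$ or $R_\Jcal(Q)-b(Q)\geq0.005$.
\end{lemma}

\begin{proof}
Let $G^+=\{i:p_i>0\}$. If $\pbf(G^+)\geq n^{3/4}$, let $G^+$ vote for class 1 and the other voters for class 2. Class 1 then fails to win with probability at most $2\Phi(n^{1/4})$. Assume from now on that $\pbf(G^+)<n^{3/4}$.

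\medskip\noindent\emph{The accuracy is at most $1/k+o(1)$.}
Generate $\zbf$ from a uniform profile $\zbf'$, independent of $y$, by overwriting the votes of the informed set $I$. For $j\neq y$, let $\Delta_j$ and $\Delta'_j$ be the score of $y$ minus that of $j$ in $\zbf$ and in $\zbf'$. Then $\Delta_j-\Delta'_j=\sum_{i\in I}\chi_iw_i$, with coefficients $\chi_i\in\{0,1,2\}$ independent of $\wbf$. Separating $\wbf$ into its mean and its noise,
$$
\Ebb(\Delta_j-\Delta'_j)_+\leq\frac{2\lambda}{\sqrt n}\pbf(G^+)+2\sqrt{\Ebb|I|}=O(n^{1/4}).
$$
So $\Delta_j\leq\Delta'_j+n^{1/3}$ with probability $1-o(1)$. Given $(\zbf',y)$, the variable $\Delta'_j$ is Gaussian, and its variance is at least $n/k$ with probability $1-o(1)$. So $|\Delta'_j|>n^{1/3}$ with probability $1-o(1)$. When these inequalities hold for all $j\neq y$, the event $h_\wbf(\zbf)=y$ implies $h_\wbf(\zbf')=y$. The latter has probability at most $1/k$.

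\medskip\noindent\emph{We have $1-b(Q)\geq0.32$.}
If all $p_i<-0.01$, distribute the voters evenly over classes $2,\dots,k$. The empty class 1 wins with probability $1-o(1)$. Otherwise, say $p_1\geq-0.01$, and let $q=Q(w_2+\dots+w_n>0)$. If everyone votes for class 1, it wins with probability at least $q-o(1)$. If only voter 1 does, and the others vote for class 2, it wins with probability at least $0.49(1-q)$. One of these two values is at least $0.32$ for large $n$.

\medskip\noindent\emph{For $k=3$, we have $1-b(Q)\geq0.34$.}
If $\pbf([n])\geq-0.38\sqrt n$, a unanimous class wins with probability at least $\Phi(0.38)>0.35$. Otherwise, let classes 1 and 2 receive sets $G_1$ and $G_2$ that partition $[n]$, with sizes differing by at most one and $\pbf(G_2)\leq\pbf(G_1)$. Class 2 can win only if the noise $\mathbf g=\wbf-\pbf$ satisfies $\mathbf g(G_2)>\max\{0.19\sqrt n,\mathbf g(G_1)\}$. The probability of this event tends to
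$$
\tfrac12\Big(1-\big(1-\Phi(0.19\sqrt2)\big)^2\Big)<0.32 .
$$
Ties have probability zero, so class 1 or class 3 wins with probability at least $0.34$.

\medskip
Subtracting the accuracy from $1-b(Q)$ gives $R_\Jcal(Q)-b(Q)\geq\min\{0.34-\frac13,\ 0.32-\frac14\}-o(1)\geq0.005$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jury}]
Let $\zeta=\varepsilon/(4k)$ and $A=48k/\varepsilon$. Take $\lambda$ large enough for Lemma~\ref{lem:spread} and for $k\Phi(\Lambda)\leq0.002$. By \eqref{eq:bayes}, $\Phi(\Lambda)/2\leq R^*\leq0.002$ for large $n$. We work on the event of Theorem~\ref{thm:seeger}, where $b(Q)\leq R_\Jcal(Q)\leq\tR_S(Q)$ for all $Q$.

Suppose that $f(\tR_S(Q))<(2-\varepsilon)R^*$ for some $Q$, $h$ and $f$ allowed by the statement. Write $b=b(Q)$ and $c=c(Q,h)$. By Proposition~\ref{prop:best}(ii) and (iii), $c>b$ and
\begin{equation}\label{eq:cert}
\frac{(1-2b)R^*}{c-b}\leq\frac{\tR_S(Q)-b}{c-b}<(2-\varepsilon)R^* .
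\end{equation}
In particular, $\tR_S(Q)-b<2R^*<0.005$.

We first check that $\tR_S(Q)\leq3R^*$. In case (i), Lemma~\ref{lem:diffuse} gives $b\leq2\Phi(n^{1/4})\leq R^*$. In case (ii), the KL divergence is finite, since otherwise the certificate would be $f(1)\geq1$. So $Q$ is supported on the simplex, and a unanimous profile gives $b=0$. In case (iii), the inequality is assumed.

This has three consequences.
\begin{itemize}
\item $\KL(Q\|P)\leq m$. Otherwise $\tR_S(Q)\geq1-1/e$, because $\kl(q,1-1/e)\leq1$ for all $q\leq1-1/e$.
\item $b\leq1/4$, so \eqref{eq:cert} gives $c>b+(\frac12-b)(1+\frac\varepsilon2)\geq\frac12+\frac\varepsilon8$.
\item By Markov's inequality, $Q(R_\Jcal(h_\wbf)>AR^*)\leq3/A$. For $t=\lfloor(1-\varepsilon/2)n/k\rfloor$, Lemma~\ref{lem:spread} then gives $\rho_t(Q)\leq3k/A=\varepsilon/16$.
\end{itemize}
Hence $\bar c\geq\frac12+\frac\varepsilon{16}$, with $s\geq(1-\varepsilon/2)(1-2/k)n-k$. For large $n$, this implies $s\geq n/4$.

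In case (i), Theorem~\ref{thm:gaussian} gives $m\geq(\varepsilon/16)^24^s>4^{(1-2/k-\varepsilon)n}$ for large $n$. In cases (ii) and (iii), Theorem~\ref{thm:smooth}(a) gives
$$
m\geq\frac\varepsilon8\cdot\frac{(n/4)^2}8\ln2-O(n\ln n)>\frac{\varepsilon n^2}{1500}
$$
for large $n$. Each conclusion contradicts the assumption on $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jury}]
On the event of Theorem~\ref{thm:seeger}, two applications of Pinsker's inequality give
$$
\tR_S(Q)\leq R_\Jcal(Q)+\sqrt{\frac{2\big(\KL(Q\|P)+\ln(2\sqrt m/\delta)\big)}m}.
$$
We use the certificate $\tR_S(Q)/c(Q,h^\circ)$.

For (i), take $Q$ from Proposition~\ref{prop:attain}(i). On every profile, $h_\wbf$ agrees with $h^\circ$ with probability at least $1-(k-1)\Phi(u)$, so $R_\Jcal(Q)\leq R^*+(k-1)\Phi(u)$. Proposition~\ref{prop:partition} gives $c(Q,h^\circ)\geq1-\Phi(u)$. By \eqref{eq:bayes}, $R^*$ is bounded away from zero. It suffices to choose the constant $u$ large, and then $C'$ large.

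For (ii), take $Q$ from Proposition~\ref{prop:attain}(ii) with $c=1$. Then $R_\Jcal(Q)=R^*$, and it again suffices to choose $C'$ large.
\end{proof}

\end{document}
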